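# Towards Optimal Reverse Causal Inference on Panel Data: Sharp Rates for Causal Path Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang et al. [2022] cast reverse causal inference as a search for the binary covariate path of length $T$ that makes an outcome most probable. When all assignment probabilities are at least $\varepsilon$, they state the approximation ratio $(\varepsilon/(1-\varepsilon))^{1+T^2/2}$ for a greedy search. We ask: *what is the best ratio attainable by any search that evaluates $Q$ conditional probabilities?* The exact greedy ratio is $\varepsilon^{T-1}$. A linear-time randomized search attains an exponentially larger expected ratio $e^{-\lambda T}$, for an explicit $\lambda=\lambda(\varepsilon)$, and no subexponential budget improves this exponent. We also determine the optimal exponent for every exponential budget, and the second-order term, with its sharp constant, for budgets between polynomial and exponential. There is a phase transition at $\varepsilon_c=(2-\sqrt3)/4$. The second-order term has order $T^{1/3}(\log Q)^{2/3}$ for $\varepsilon_c\le\varepsilon<1/2$, and order $\log Q\cdot\log(T/\log Q)$ for $\varepsilon<\varepsilon_c$.

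## 1 Introduction

A reverse causal question starts from an outcome and asks what brought it about [Gelman and Imbens, 2013]. For panel data, Zhang et al. [2022] turn this question into an optimization problem: among the $2^T$ histories of a binary covariate, find one that maximizes the conditional probability of the outcome. Their meta algorithm fixes the covariates greedily in temporal order. Their hardness theorem (Theorem 3.6 there) states that it retains a fraction at least

$$\left(\frac{\varepsilon}{1-\varepsilon}\right)^{1+T^2/2}\tag{1}$$

of the optimum, with equality in the worst case. That statement concerns a single algorithm. It leaves open how much of the loss belongs to the problem, and how much can be recovered by randomization, backtracking or a larger budget.

We answer these questions under the same assumption. We first replace (1) by the exact greedy ratio, which is an elementary step. The main work is to characterize the best expected ratio over all adaptive randomized algorithms. We match an algorithm and a family of hard instances through one variational problem, and then solve that problem asymptotically.

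**Contributions.** (1) We give a search with $4T$ queries whose expected ratio is exponentially better than the ratio of every deterministic search with a subexponential budget. (2) We determine the optimal exponent for all budgets $Q\ge4T$. (3) We find the second-order term for subexponential budgets $Q\ge T^5$, including its constant when $Q$ is superpolynomial.

### 1.1 Related Work

**Causal paths and greedy search.** The closest work is Zhang et al. [2022], and we know of no later sharpening of (1). Their greedy rule is the method of conditional expectations [Erdős and Selfridge, 1973], which ensures that the output is at least as good as the mean. For the related problem of finding likely sequences, Li and Bertsekas [2024] prove that rollout improves on greedy decoding. Trauger and Tewari [2025] show that exactly optimal decoding can require exponentially many queries. These results do not give the best approximation ratio at a given budget.

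**Search in trees.** Exhaustive search to a fixed depth and lower bounds that hide one node are standard in planning, see e.g., Kearns et al. [2002], Hren and Munos [2008]. Zhu and Lu [2026] use a hidden prefix to prove lower bounds for reward-guided sampling. Our deterministic benchmark, Proposition 3.1, is an application of these ideas. For randomized search, a single hidden prefix gives the wrong exponent at subexponential budgets when $\varepsilon<1/2$. We instead use a sequence of combination locks [Moore, 1956] with balanced rewards, together with the averaging principle of Yao [1977]. Our second algorithm follows the "go with the winners" idea of Aldous and Vazirani [1994]. They bound the time needed to reach a deepest leaf in terms of an imbalance parameter, whereas we assume no balance. Power-tilted distributions are familiar from the theory of guessing [Arikan, 1996].

**Random trees.** Aldous [1998] and Pemantle [2009] study search for paths with nearly maximal sums of independent Bernoulli labels. The number $(2-\sqrt3)/4$ also appears in that average-case problem, as a root of the same equation $16p(1-p)=1$. The sine profile in our second-order analysis is analogous to the one used for fronts with a cutoff by Brunet and Derrida [1997]. Our proofs use no result from this literature.

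## 2 Preliminaries and Setup

### 2.1 Background and Notations

Let $X_1,\dots,X_T$ be binary covariates, let $\bar X_t=(X_1,\dots,X_t)$, and let $Y_T$ be a binary outcome. We take $T\ge2$, and logarithms are natural unless marked otherwise. A *path* is a binary word $\omega$ of length $|\omega|\le T$, and it is *complete* if $|\omega|=T$. Its *value* is
$$f(\omega)=\mathbb P(Y_T=1\mid\bar X_{|\omega|}=\omega).$$
Let $f^*$ be the largest value of a complete path. We assume $f^*>0$ and fix $\varepsilon\in(0,1/2]$.

**Assumption 2.1** (Overlap). *For all $t$, $a$ and $\bar x$, we have $\mathbb P(X_t=a\mid\bar X_{t-1}=\bar x)\ge\varepsilon$.*

Zhang et al. [2022] impose this only for $t\ge2$, which makes no difference. Replacing the law of $X_1$ by a fair coin changes only $f(\emptyset)$, and its new value $(f(0)+f(1))/2$ is available from the first two queries of our algorithms.

The value of an incomplete path $\omega$ is an average of the values of its children $\omega0$ and $\omega1$, with weights at least $\varepsilon$. Hence

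$$f(\omega)\le\max\{f(\omega0),f(\omega1)\}\le f(\omega)/\varepsilon.\tag{2}$$

The *greedy completion* of $\omega$ repeatedly moves to a child of largest value. It ends at a value of at least $f(\omega)$. The greedy algorithm of Zhang et al. [2022] is the greedy completion of $\emptyset$.

### 2.2 Queries and Approximation Ratios

**Definition 2.2** (Optimal ratio). *A $Q$-query algorithm evaluates $f$ at no more than $Q$ adaptively chosen paths and returns a complete path $\widehat\omega$. It may be randomized. We set*
$$R(T,Q)=\sup_{Q\text{-query algorithms}}\ \inf_{\text{instances}}\ \frac{\mathbb E f(\widehat\omega)}{f^*},$$
*where the instances range over all laws satisfying Assumption 2.1.*

Our algorithms do not need to know the assignment probabilities. All our hard instances have i.i.d. $\mathrm{Ber}(\varepsilon)$ covariates, so knowing them would not help. On these instances, with $Y_t=0$ for $t<T$, one query simulates one unit of a panel. The upper bounds therefore also apply to any estimator that observes $Q$ independent units.

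**Remark.** Zhang et al. [2022] call a complete path *causal* if changing its last covariate strictly lowers its value. The benchmark $f^*$ is at least the value of every causal path. If no two complete sibling paths tie, then $f^*$ is attained by a causal path, and our algorithms return causal paths. The upper bounds also hold on such tie-free instances. To see this, replace $f(x)$ on complete paths by $(1-\eta)f(x)+\eta x_T$ and let $\eta\downarrow0$. For small $\eta$ this removes the ties, and it changes each answer by a known affine map.

## 3 The Causal Path Search Problem

### 3.1 The Deterministic Benchmark

**Proposition 3.1** (Deterministic search).

*(a) The worst-case ratio of the greedy algorithm is exactly $\varepsilon^{T-1}$.*

*(b) For every $Q$-query algorithm and $1\le d\le T$, there is an instance on which $\mathbb P(f(\widehat\omega)>\varepsilon^{T-d}f^*)\le(Q+1)2^{-d}$.*

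*(c) For $4T\le Q\le2^T$, the best deterministic ratio lies between $\varepsilon^{T-\log_2Q+2}$ and $\varepsilon^{T-\log_2Q-2}$.*

Thus (1) is valid but far from an equality when $\varepsilon<1/2$ is fixed and $T$ is large. At $\varepsilon=1/2$, where (1) equals one, the bound is false. For example, take $T=2$, fair coins, and the values $0,\,1,\,0.5,\,0.6$ on $00,01,10,11$. Greedy search returns the value $0.6$, while the causal path $01$ has value $1$.

### 3.2 Problem Formulation via Block Schedules

Write $L=\log(1/\varepsilon)$, $A=\log\frac{1-\varepsilon}{\varepsilon}$, and
$$H(r)=-r\log r-(1-r)\log(1-r),\qquad D(r)=r\log\frac r\varepsilon+(1-r)\log\frac{1-r}{1-\varepsilon}.$$
On $[1/2,1]$, $H$ decreases from $\log2$ to $0$ and $D$ increases to $L$. Define

$$\lambda=\max_{1/2\le r\le1}\min\{H(r),D(r)\},\tag{3}$$

and let $r_*$ be the maximizer. We have $D(1/2)\ge\log2$ exactly when $\varepsilon\le\varepsilon_c:=(2-\sqrt3)/4$. In that case $r_*=1/2$ and $\lambda=\log2$. Otherwise $r_*\in(1/2,1)$ and $\lambda=H(r_*)=D(r_*)<\log2$. In both cases $\lambda\le D(r_*)<L$. We also set
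$$s_*=\log\frac{r_*}{1-r_*},\qquad\theta=\frac{s_*}{2s_*+A}\in[0,1/2].$$

To motivate the next definition, consider a block of $n$ covariates containing a fraction $r$ of ones. It offers about $e^{nH(r)}$ candidate patterns, and all of them can raise the value by a factor of about $e^{nD(r)}$. Suppose only one candidate permits further gains. A search must then either find that candidate or give up the gains of all later blocks.

**Definition 3.2** (Block schedules). *An $m$-block schedule consists of lengths $\ell_1,\dots,\ell_m\ge0$ with $\sum_i\ell_i\le1$ and types $r_1,\dots,r_m\in[1/2,1]$. For $\kappa\ge0$ and $1\le j\le m$, put*

$$E_j=\sum_{i<j}\big(\ell_iH(r_i)-\kappa\big)+\sum_{i>j}\ell_iD(r_i).\tag{4}$$

*Let $\phi_m(\kappa)$ be the maximum of $\min_jE_j$ over $m$-block schedules, and let*
$$\phi(\kappa)=\sup_{m\ge1}\phi_m(\kappa),\qquad\Gamma(\kappa)=\lambda-\phi(\kappa).$$

**Example 3.3.** Clearly $\phi_1=0$. With two blocks it is best to take $r_1=1/2$ and $r_2=1$. This gives $\phi_2(\kappa)=\frac{L}{L+\log2}(\log2-\kappa)$ for $\kappa\le\log2$. Since $E_m\le\log2-(m-1)\kappa$, we have $\phi=\phi_2$ on $[\frac12\log2,\log2]$, and $\phi=0$ beyond $\log2$.

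### 3.3 The Optimal Approximation Ratio

**Theorem 3.4** (Optimal ratio). *Let $q_-=\log\frac{\varepsilon Q}{32T^4}$ and $q_+=\log(12T^2Q)$.*

*(i) If $Q\ge4T$, then $R(T,Q)\ge e^{-\lambda T}$.*

*(ii) If $q_-\ge0$, then*
$$\log R(T,Q)\ge-\lambda T+T\,\Gamma(q_-/T)-\log(3/\varepsilon).$$

*(iii) For every $Q\ge1$,*
$$\log R(T,Q)\le-\lambda T+\Big(1+\frac{2(L+1)}{q_+}\Big)\,T\,\Gamma(q_+/T).$$

The function $\Gamma$ therefore measures what a larger budget buys. It has three regimes near zero.

**Theorem 3.5** (Phase transition).

*(a) If $\varepsilon=1/2$, then $\lambda=\frac12\log2$ and $\Gamma(\kappa)=\kappa/2$ for $0\le\kappa\le\log2$.*

*(b) If $\varepsilon_c\le\varepsilon<1/2$, then as $\kappa\downarrow0$,*
$$\Gamma(\kappa)\sim\frac32\left(\frac{2\gamma\lambda(1-\theta)}{\sigma}\,\kappa\right)^{2/3},\qquad\sigma^2=\frac{r_*(1-r_*)A^2}{(1-2\theta)^3},$$
*where $\gamma=\pi$ for $\varepsilon>\varepsilon_c$ and $\gamma=\pi/2$ for $\varepsilon=\varepsilon_c$.*

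*(c) If $\varepsilon<\varepsilon_c$, then $\rho:=D(1/2)/\log2>1$ and, as $\kappa\downarrow0$,*
$$\Gamma(\kappa)\sim\frac{\kappa\log(1/\kappa)}{\log\rho}.$$

**Corollary 3.6** (Sharp rates). *Fix $\varepsilon$, let $T\to\infty$, and let $Q=Q(T)\ge4T$.*

*(a) If $T^{-1}\log Q\to\kappa\in[0,\infty)$, then $-T^{-1}\log R(T,Q)\to\phi(\kappa)$. Moreover, $\phi(0)=\lambda$.*

*(b) If $\log Q=o(T)$ and $\log Q/\log T\to\infty$, then*
$$\log R(T,Q)=-\lambda T+(1+o(1))\,T\,\Gamma\!\left(\frac{\log Q}{T}\right).$$
*If only $\log Q=o(T)$ and $Q\ge T^5$, the same holds with $\Theta(1)$ in place of $1+o(1)$.*

For instance, when $\varepsilon_c\le\varepsilon<1/2$ and $T^5\le Q\le e^{o(T)}$,
$$R(T,Q)=\exp\Big(-\lambda T+\Theta\big(T^{1/3}(\log Q)^{2/3}\big)\Big).$$
When $\varepsilon\le\varepsilon_c$, no subexponential search has a better exponent than a uniformly random guess. All proofs are in the Appendix.

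## 4 Search via Tilted Rollouts

### 4.1 A Linear-Time Algorithm

For $\beta\in[0,1]$, a *$\beta$-rollout* from $u$ extends $u$ to a complete path. At a path $\omega$ it appends $a\in\{0,1\}$ with probability
$$\frac{f(\omega a)^\beta}{f(\omega0)^\beta+f(\omega1)^\beta}.$$
It uses a fair coin if $\beta=0$ or if both values vanish. A rollout costs at most $2T$ queries.

> **Algorithm 1**
> 1. Compute the greedy completion of $\emptyset$.
> 2. Draw one $\beta$-rollout from $\emptyset$, with $\beta=\theta/(1-\theta)$.
> 3. Return the best complete path queried.

This algorithm attains Theorem 3.4(i). If $f^*/f(\emptyset)$ is small, the greedy path is good enough. If it is large, the growth of $f$ along an optimal path steers the rollout towards that path.

### 4.2 An Algorithm for Larger Budgets

A *mixed rollout* is a $\beta$-rollout with $\beta$ drawn uniformly from $\{0,1/T,\dots,1\}$. Its *peak* is the largest value among the paths it passes through, including its starting path.

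> **Algorithm 2**
> 1. Set $B=\lfloor Q/(4T^2)\rfloor$ and $u=\emptyset$.
> 2. Repeat for $T$ rounds:
>    - Draw $B$ independent mixed rollouts from $u$, and let $x$ be one with the largest peak.
>    - Draw $t$ uniformly from $\{1,\dots,T\}$, and set $u=x_{1:t}$.
> 3. Return the greedy completion of the best path queried in any round.

This algorithm attains Theorem 3.4(ii). Its analysis cuts an optimal path whenever the path exceeds the peak that $B$ rollouts typically reach. Up to a constant factor, the value at the next cut is then easy to obtain. The cut itself is easy to recognize, because other rollouts rarely rise that high. In this way every instance produces a block schedule.

## 5 Numerical Illustration

Table 1 evaluates (3). Each entry is the base $b$ in the optimal ratio $b^{T+o(T)}$ for budgets $4T\le Q\le e^{o(T)}$.

| $\varepsilon$ | 0.5 | 0.25 | 0.1 | 0.05 |
|---|---|---|---|---|
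| Deterministic | 0.5 | 0.25 | 0.1 | 0.05 |
| Randomized, $e^{-\lambda}$ | 0.707 | 0.572 | 0.505 | 0.5 |

Table 1: Optimal ratio per time step.

For $T=100$ and $\varepsilon=1/4$, the bound (1) is about $10^{-2386}$. The exact greedy ratio is about $10^{-60}$, and Algorithm 1 guarantees about $10^{-24}$ in expectation.

## 6 Concluding Remarks

We have determined the optimal exponent of causal path search under overlap for all budgets $Q\ge4T$. For subexponential budgets the optimal ratio remains exponentially small, so useful guarantees on long panels need structural assumptions. The benefit of randomization is a benefit in expectation, and Proposition 3.1(b) shows that it cannot hold with constant probability. Like (1), our positive results assume exact conditional probabilities.

Two finer questions remain open. One is the constant of the second-order term for polynomial budgets. The other is the order of that term for nearly linear budgets.

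## A Deferred Proofs

### A.1 Proof of Proposition 3.1

*Proof.* Query all paths of length $d$ and greedily complete the best one. By (2), the length-$d$ prefix of an optimal path has value at least $\varepsilon^{T-d}f^*$. This procedure therefore has ratio at least $\varepsilon^{T-d}$, and it uses at most $2^d+2T$ queries. Taking $d=1$ gives the guarantee in (a). Taking $d=\lfloor\log_2Q\rfloor-1$ gives the guarantee in (c).

For the converses, take i.i.d. $\mathrm{Ber}(\varepsilon)$ covariates and a path $u$ of length $d$. Give the complete path $u1\cdots1$ value $1$ and all other completions of $u$ value $0$. Give every remaining complete path value $\varepsilon^{T-d}$. Then every path that does not have $u$ as a prefix has value $\varepsilon^{T-d}$.

Fix the algorithm's coins and run it with all answers equal to $\varepsilon^{T-d}$. Its queries and its output extend at most $Q+1$ paths of length $d$. For every other $u$, this is the true run and its ratio is $\varepsilon^{T-d}$. Averaging over a uniform $u$ and the coins proves (b).

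Taking $d=\lfloor\log_2Q\rfloor+2$ gives $(Q+1)2^{-d}<1$, and hence the upper bound in (c). That bound is trivial if $d>T$.

For (a), take $d=1$ and increase the values of the complete paths not extending $u$ by a small $\eta>0$. Greedy search avoids $u$ and has ratio $\varepsilon^{T-1}+\eta$. □

### A.2 Preliminaries on Block Schedules

For $a,b\ge0$, let
$$\Lambda(a,b)=\max_{1/2\le r\le1}\{aH(r)+bD(r)\}.$$
This function is nonnegative, positively homogeneous, and nondecreasing in each argument. Since $H(r)+D(r)=L-(1-r)A$,

$$\frac{d}{dr}\big(aH(r)+bD(r)\big)=bA-(a-b)\log\frac r{1-r}.\tag{5}$$

Thus $aH+bD$ is concave for $a\ge b$, and strictly concave for $a>b$.

At $(a,b)=(1-\theta,\theta)$, the derivative (5) vanishes at $r_*$. Also $H(r_*)=\lambda$, and either $D(r_*)=\lambda$ or $\theta=0$. Hence

$$\Lambda(1-\theta,\theta)=\lambda.\tag{6}$$

**Lemma A.1.** *If $0=W_0\le W_1\le\dots\le W_m=1$, then*

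$$\phi_m(\kappa)\le\max_{1\le i\le m}\Lambda(1-W_i,W_{i-1})-\kappa\sum_{i=1}^{m-1}(1-W_i).\tag{7}$$

*In particular,*

$$\phi_m(\kappa)\le\lambda-(m-1)\kappa/2.\tag{8}$$

*Proof.* For every schedule,
$$\min_jE_j\le\sum_j(W_j-W_{j-1})E_j=\sum_i\ell_i\big[(1-W_i)H(r_i)+W_{i-1}D(r_i)\big]-\kappa\sum_{i=1}^{m}(1-W_i).$$
This gives (7). For (8), take $W_1=\dots=W_{m-1}=\theta$, and use (6), the monotonicity of $\Lambda$, and $\theta\le1/2$. □

It follows that $0\le\Gamma\le\lambda$. For $\kappa>0$, the supremum defining $\phi(\kappa)$ is attained at some $m$ with

$$m-1\le2\Gamma(\kappa)/\kappa.\tag{9}$$

The function $\Gamma$ is nondecreasing. It is continuous on $(0,\infty)$, because there $\phi$ is locally a maximum of finitely many Lipschitz functions $\phi_m$.

Finally, $\phi_m(0)$ is nondecreasing in $m$. Indeed, at $\kappa=0$, appending an empty block preserves $E_1,\dots,E_m$ and gives $E_{m+1}\ge E_m$.

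### A.3 Proof of Theorem 3.4(i) and (ii)

**Lemma A.2.** *Let $v$ extend $u$ by $n\ge1$ covariates, and suppose $f(v)\ge f(u)>0$. Put $g=\log(f(v)/f(u))$, so that $0\le g\le nL$ by (2).*

*(a) A $\beta$-rollout from $u$ passes through $v$ with probability at least $e^{\beta g-n\Lambda(1,\beta)}$.*

*(b) Let $r$ be the smallest point of $[1/2,1]$ with $nD(r)\ge g$. A mixed rollout from $u$ passes through $v$ with probability at least $\frac{\varepsilon}{T+1}e^{-nH(r)}$.*

*Proof.* (a) The case $\beta=0$ is immediate, so let $\beta>0$. By (2), every prefix of $v$ has positive value. At a proper prefix $\omega$, let $a\ge b$ be the values of the two children divided by $f(\omega)$. Then $pa+(1-p)b=1$ for some $p\in[\varepsilon,1-\varepsilon]$. Put $z=a^\beta/(a^\beta+b^\beta)\ge1/2$. With the convention $0\log0=0$, Jensen's inequality gives
$$z\log a+(1-z)\log b\le z\log\frac zp+(1-z)\log\frac{1-z}{1-p}\le D(z).$$
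For the last step, the middle expression is convex in $p$, and its value at $p=\varepsilon$ exceeds its value at $p=1-\varepsilon$ by $(2z-1)A\ge0$. Therefore
$$\log(a^\beta+b^\beta)=H(z)+\beta\big(z\log a+(1-z)\log b\big)\le\Lambda(1,\beta).$$
The rollout thus moves from $\omega$ to a child $\omega'$ with probability at least $(f(\omega')/f(\omega))^\beta e^{-\Lambda(1,\beta)}$. Multiplying over the $n$ steps proves (a).

(b) We first find $\beta_0\in[0,1]$ with $n\Lambda(1,\beta_0)-\beta_0g=nH(r)$. If $r=1/2$, take $\beta_0=0$. Otherwise $nD(r)=g$. In that case take $\beta_0=s/(s+A)$ with $s=\log\frac r{1-r}$, or $\beta_0=1$ if $r=1$. By (5), $r$ maximizes $H+\beta_0D$, which gives the identity.

Now round $\beta_0$ down to a multiple $\beta$ of $1/T$. Then
$$n\Lambda(1,\beta)-\beta g\le nH(r)+g/T\le nH(r)+L.$$
The mixed rollout selects this $\beta$ with probability $1/(T+1)$, so (b) follows from (a). □

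*Proof of (i).* Algorithm 1 uses at most $4T$ queries. Its greedy path gives $\mathbb Ef(\widehat\omega)\ge f(\emptyset)>0$. For $\beta=\theta/(1-\theta)$, equation (6) gives $\Lambda(1,\beta)=\lambda/(1-\theta)$. Applying Lemma A.2(a) to an optimal complete path yields
$$\mathbb Ef(\widehat\omega)\ge f^*\left(\frac{f^*}{f(\emptyset)}\right)^{\theta/(1-\theta)}e^{-\lambda T/(1-\theta)}.$$
The geometric mean of these two lower bounds, with weights $\theta$ and $1-\theta$, is $f^*e^{-\lambda T}$. □

*Proof of (ii).* Since $q_-\ge0$, we have $B\ge Q/(8T^2)\ge1$. Algorithm 2 uses at most $2T^2B+2T+1\le Q$ queries.

*Cutting an optimal path.* Let $M_u$ be the peak of a mixed rollout from $u$. Let $\tau(u)$ be the largest $y$ with $\mathbb P(M_u\ge y)\ge1/(2B)$. As $M_u$ takes finitely many values,

$$\tau(u)\ge f(u),\qquad\mathbb P(M_u\ge\tau(u))\ge\frac1{2B},\qquad\mathbb P(M_u>\tau(u))<\frac1{2B}.\tag{10}$$

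Fix an optimal complete path $x^*$ and put $v_0=\emptyset$. Given $v_{i-1}\ne x^*$, let $v_i$ be the shortest prefix of $x^*$ that strictly extends $v_{i-1}$ and has value greater than $\tau(v_{i-1})$. If there is none, put $v_i=x^*$. The construction ends at $v_m=x^*$ for some $m\le T$.

The values $f(v_i)$ are positive and nondecreasing. The parent of $v_i$ has value at most $\tau(v_{i-1})$. Using (2), we get

$$\tau(v_{i-1})\ge\varepsilon f(v_i)\quad(i\le m),\qquad f(v_i)>\tau(v_{i-1})\quad(i<m).\tag{11}$$

Let $n_i=|v_i|-|v_{i-1}|$, and let $r_i$ be given by Lemma A.2(b) for the pair $(v_{i-1},v_i)$. Then $(n_i/T,r_i)_{i\le m}$ is a schedule, and

$$f(v_j)\ge f^*\exp\Big(-\sum_{i>j}n_iD(r_i)\Big).\tag{12}$$

*One round.* Condition on any history in which round $i$ starts at $v_{i-1}$. By (10) and (11), this round sees a value of at least $\varepsilon f(v_i)$ with probability at least $1-(1-\frac1{2B})^B>1/3$.

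Now suppose $i<m$. For each $k\le B$, consider the event that rollout $k$ passes through $v_i$ while all the others have peaks at most $\tau(v_{i-1})$. By (11), these $B$ events are disjoint, and on the $k$-th one rollout $k$ is selected. Independently, the length $t=|v_i|$ is drawn with probability $1/T$. Hence round $i+1$ starts at $v_i$ with probability at least
$$B\cdot\frac{\varepsilon e^{-n_iH(r_i)}}{T+1}\cdot\Big(1-\frac1{2B}\Big)^{B-1}\cdot\frac1T\ \ge\ \frac{\varepsilon Q}{32T^4}\,e^{-n_iH(r_i)}=e^{q_--n_iH(r_i)}.$$

*Combining the rounds.* The output is at least as good as every value seen. For each $j\le m$, we therefore have
$$\mathbb Ef(\widehat\omega)\ge\frac\varepsilon3f(v_j)\prod_{i<j}e^{q_--n_iH(r_i)}\ge\frac\varepsilon3f^*e^{-TE_j}.$$
Here we used (12), and $E_j$ is evaluated at $\kappa=q_-/T$. By Definition 3.2, some $j$ has $E_j\le\phi(\kappa)=\lambda-\Gamma(\kappa)$. □

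### A.4 Proof of Theorem 3.4(iii)

*Proof.* Put $\kappa=q_+/T$ and take an optimal schedule $(\ell_i,r_i)_{i\le m}$. It satisfies (9).

*The instances.* Let the covariates be i.i.d. $\mathrm{Ber}(\varepsilon)$. Divide an initial segment of $\{1,\dots,T\}$ into consecutive blocks of lengths $n_i=\lfloor T\ell_i\rfloor$, and write $x^{(i)}$ for the $i$-th block of $x$. Let $S_i$ be the set of words of length $n_i$ with exactly $k_i=\lceil n_ir_i\rceil$ ones. Put $N_i=|S_i|$ and $p_i=\mathbb P(X^{(i)}\in S_i)$. We claim that

$$p_i\le e^{-n_iD(r_i)},\qquad N_i\ge\frac{e^{n_iH(r_i)}}{eT(T+1)}.\tag{13}$$

For an empty block, $N_i=p_i=1$. Otherwise we use the standard bounds $e^{nH(k/n)}/(n+1)\le\binom nk\le e^{nH(k/n)}$ [Cover and Thomas, 2006, Section 11.1]. The first inequality in (13) follows because $D(k_i/n_i)\ge D(r_i)$. For the second, put $\delta=k_i/n_i-r_i\le1/n_i$. Concavity of $H$ gives
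$$H(r_i)-H(k_i/n_i)\le H(1-\delta)-H(1)\le\delta\log(e/\delta)\le\log(en_i)/n_i.$$

Draw secrets $s_i\in S_i$ for $i<m$, independently and uniformly. For any path $\omega$, let $J(\omega)$ be the largest $j\in\{1,\dots,m\}$ such that $s_1\cdots s_{j-1}$ is a prefix of $\omega$. For a complete path $x$ with $J(x)=j$, define
$$f(x)=\mathbb 1\{x^{(j)}\in S_j\}\prod_{i>j}p_i.$$
These numbers lie in $[0,1]$, so they define a conditional law for $Y_T$. Moreover, $f^*=1$.

*What a query reveals.* For every path $\omega$ with $J(\omega)=j$, we claim that

$$f(\omega)=\mathbb P\big(X^{(j)}\in S_j\mid\bar X_{|\omega|}=\omega\big)\prod_{i>j}p_i.\tag{14}$$

We argue by downward induction on $j$. The case $j=m$ follows from the definition. For $j<m$, put $u=s_1\cdots s_j$. The induction hypothesis gives $f(u)=\prod_{i>j}p_i$, since empty blocks have $p_i=1$.

As $u$ is not a prefix of $\omega$, the completions of $\omega$ include either all or none of the completions of $u$. Replacing the values of the latter by their conditional mean $f(u)$ therefore preserves $f(\omega)$. After this replacement, every completion $x$ of $\omega$ has value $\mathbb 1\{x^{(j)}\in S_j\}\prod_{i>j}p_i$. This proves (14).

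By (14), the answer to a query $\omega$ depends on the secrets only through $J(\omega)$. We may thus give the algorithm $J(\omega)$ as its answer.

*The chance of finding the secrets.* Fix the algorithm's coins and regard its output as one further query. We claim that

$$\mathbb P(J(\widehat\omega)\ge j)\le\prod_{i<j}\frac{Q+1}{N_i}.\tag{15}$$

On this event, for each $i<j$ let $t_i\le Q+1$ be the index of the first query whose answer exceeds $i$. It suffices to show that $(t_1,\dots,t_{j-1})$ determines $(s_1,\dots,s_{j-1})$.

Consider two secret vectors that give the same indices, and suppose that they agree on $s_1,\dots,s_{i-1}$. Before time $t_i$, all answers in both runs are at most $i$. The function $\min\{J,i\}$ depends only on $s_1,\dots,s_{i-1}$. Hence the two runs make the same queries up to and including time $t_i$. That query has $s_1\cdots s_i$ as a prefix in both runs, so the vectors also agree on $s_i$. Induction on $i$ proves (15).

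*The expected value.* Rounding the lengths changes each $n_iH(r_i)$ and $n_iD(r_i)$ by at most $L$. Also $(Q+1)eT(T+1)\le e^{q_+}$. Averaging over the secrets and the coins, (13) and (15) give
$$\mathbb Ef(\widehat\omega)\le\sum_{j=1}^m\prod_{i<j}\frac{Q+1}{N_i}\prod_{i>j}p_i\le\sum_{j=1}^me^{-TE_j+(m-1)L}\le e^{-T\phi(\kappa)+(m-1)(L+1)}.$$
Some fixed choice of secrets satisfies the same bound. Finally, (9) gives $m-1\le2T\Gamma(\kappa)/q_+$. □

### A.5 Proof of Theorem 3.5

*Proof of (a).* Here $H+D=\log2$, so $\lambda=\frac12\log2$. Example 3.3 gives $\phi_2(\kappa)=\lambda-\kappa/2\ge\phi_1(\kappa)$. By (8), no $m\ge2$ does better. □

For the other parts, let $\varepsilon<1/2$. By (5), for $a>b\ge0$ the maximizer in $\Lambda(a,b)$ satisfies $\log\frac r{1-r}=\frac{bA}{a-b}$. Hence $\Lambda$ extends smoothly to the half-plane $a>b$, with gradient $(H(r),D(r))$.

*Proof of (b).* Put $K=2\lambda^2\gamma^2/\sigma^2$. The claimed asymptotic expression equals

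$$\min_{y>0}\Big\{\frac K{y^2}+(1-\theta)\kappa y\Big\}=\frac32(2K)^{1/3}\big((1-\theta)\kappa\big)^{2/3}.\tag{16}$$

For $0\le w<1/2$, let $\psi(w)=\Lambda(1-w,w)$, with maximizer $r(w)$. Then $\psi'(w)=D(r(w))-H(r(w))$. We also have
$$r'(w)=\frac{r(w)(1-r(w))A}{(1-2w)^2},\qquad(D-H)'(r(w))=\frac A{1-2w}.$$
Since $r(\theta)=r_*$ and $H(r_*)=D(r_*)=\lambda$ in this regime,

$$\psi(\theta)=\lambda,\qquad\psi'(\theta)=0,\qquad\psi''(\theta)=\sigma^2,\qquad\nabla\Lambda(1-\theta,\theta)=(\lambda,\lambda).\tag{17}$$

*Step 1: the lower bound on $\Gamma$.* Fix $\alpha\in(0,\gamma)$. Let $t_0=1/2$ if $\varepsilon>\varepsilon_c$, and $t_0=0$ if $\varepsilon=\varepsilon_c$. Define
$$x_i=\frac{2\lambda\alpha}{\sigma^2m}\tan\big(\alpha(i/m-t_0)\big)\quad(0\le i\le m),\qquad W_i=\theta+x_i\quad(0<i<m),$$
with $W_0=0$ and $W_m=1$. The arguments of the tangent lie in a fixed compact subset of $(-\pi/2,\pi/2)$. Thus, uniformly in $i$, we have $x_i=O(m^{-1})$ and $0<x_i-x_{i-1}=O(m^{-2})$. For large $m$, the $W_i$ are admissible in Lemma A.1.

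For $1<i<m$, Taylor's theorem, (17) and the identity $\tan'=1+\tan^2$ give
$$\Lambda(1-W_i,W_{i-1})=\lambda+\frac{\sigma^2}2x_{i-1}^2-\lambda(x_i-x_{i-1})+O(m^{-3})=\lambda-\frac{2\lambda^2\alpha^2}{\sigma^2m^2}+O(m^{-3}).$$
If $\varepsilon=\varepsilon_c$, this also covers $i=1$, because $\theta=x_0=0$.

It remains to check the end terms. The term $i=m$ tends to $\theta L$. If $\varepsilon>\varepsilon_c$, the term $i=1$ tends to $(1-\theta)\log2$. These limits are at most the values of $(1-\theta)H+\theta D$ at $1$ and at $1/2$, respectively. In the cases concerned, these points differ from the unique maximizer $r_*$. Both limits are therefore strictly less than $\lambda$.

Since $\alpha<\gamma$ was arbitrary, (7) shows that for every $K'\in(0,K)$ there are $m_0$ and $C$ such that
$$\lambda-\phi_m(\kappa)\ge\frac{K'}{m^2}+(1-\theta)\kappa m-C\kappa\qquad(m\ge m_0,\ \kappa\ge0).$$
For $m<m_0$, we have $\phi_m(\kappa)\le\phi_{m_0}(0)\le\lambda-K'/m_0^2$. Take the infimum of $\lambda-\phi_m(\kappa)$ over $m$, let $\kappa\downarrow0$, and then let $K'\uparrow K$. This shows that $\Gamma(\kappa)$ is at least $1-o(1)$ times (16).

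*Step 2: the length of one block.* Say that a block $(\ell,r)$ *supplies* $(h,g)$ if $\ell H(r)\ge h$ and $\ell D(r)\ge g$. Taking $r=r_*$, we can supply any $h,g\ge0$ with

$$\lambda\ell=\max\{h,g\}.\tag{18}$$

We claim that, as $h/g\to1$, we can supply $(h,g)$ with

$$\lambda\ell\le(1-\theta)h+\theta g+\Big(\frac{2\lambda}{\sigma^2}+o(1)\Big)\big(\sqrt g-\sqrt h\big)^2.\tag{19}$$

If $\varepsilon=\varepsilon_c$ and $h\ge g$, this follows from (18), because $\theta=0$. Otherwise, note that $H(r(w))/D(r(w))$ is continuous and strictly decreasing in $w$, and equals one at $\theta$. We can thus choose $w\to\theta$ so that this ratio equals $h/g$. Take $r=r(w)$ and $\ell=h/H(r)$. Then $\psi'(w)=(g-h)/\ell$, and (17) gives
$$(1-\theta)H(r)+\theta D(r)=\psi(w)-(w-\theta)\psi'(w)=\lambda-(1+o(1))\frac{\psi'(w)^2}{2\sigma^2}.$$
Multiplying by $\ell$ and using $(\sqrt g+\sqrt h)^2\sim4\lambda\ell$ proves (19).

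*Step 3: the upper bound on $\Gamma$.* Fix $\eta>0$. Let $m$ be the minimizer in (16), rounded up, so that $\kappa=\Theta(m^{-3})$. Put
$$V=\lambda-(1-\theta)m\kappa-\frac{K+\eta}{m^2},\qquad a_i=c\sin^2\big(\gamma(1-i/m)\big)\quad(0\le i\le m),$$
where $c$ is chosen so that $\sum_{0<i<m}a_i=V$. Then $c\sim2\lambda/m$.

Let block $i$ supply $(h_i,g_i)=(a_i+\kappa,a_{i-1})$. For every $j$,
$$E_j\ge\sum_{i=1}^{j-1}a_i+\sum_{i=j+1}^{m}a_{i-1}=V.$$
We must check that the total length can be made at most one. Since $a_m=0$ and $\theta a_0=0$,
$$\sum_{i=1}^m\big((1-\theta)h_i+\theta g_i\big)=V+(1-\theta)m\kappa.$$

Call $i$ *exceptional* if it is within $m^{1/4}$ of an index at which $a$ vanishes. For these indices, $h_i,g_i=O(m^{-5/2})$. Using (18), their blocks have total length $O(m^{-9/4})$.

For all other indices, $a_i$ is at least a positive constant times $m^{-5/2}$. Uniformly over them, $h_i/g_i\to1$ and $\sqrt{h_i}-\sqrt{a_i}=O(m^{-7/4})$. Consequently,
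$$\sqrt{g_i}-\sqrt{h_i}=\frac{\gamma\sqrt c}{m}\cos\big(\gamma(1-i/m)\big)+o(m^{-3/2}).$$
The squares of these differences sum to $(\lambda\gamma^2+o(1))/m^2$. Using (19) for these blocks, we obtain
$$\lambda\sum_i\ell_i\le V+(1-\theta)m\kappa+\frac{K+o(1)}{m^2}\le\lambda$$
for small $\kappa$. Thus $\Gamma(\kappa)\le\lambda-V=(1-\theta)m\kappa+(K+\eta)/m^2$. Since $\eta$ was arbitrary, $\Gamma(\kappa)$ is at most $1+o(1)$ times (16). □

*Proof of (c).* Here $\lambda=\log2$ and $\nabla\Lambda(1,0)=(\lambda,\rho\lambda)$.

For the upper bound, take $r_i=1/2$ and $\ell_i=(\rho-1)\rho^{-i}$. The lengths sum to less than one, and
$$E_j=\lambda(1-\rho^{1-m})-(j-1)\kappa.$$
Choosing $m-1=\lceil\log(1/\kappa)/\log\rho\rceil$ gives $\Gamma(\kappa)\le\kappa\log(1/\kappa)/\log\rho+O(\kappa)$.

For the lower bound, fix $\rho_1>\rho$ and a sufficiently small $\eta>0$. Take $W_i=\eta\rho_1^{\,i-m}$ for $0<i<m$. For these indices $W_{i-1}\le W_i/\rho_1$, so
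$$\Lambda(1-W_i,W_{i-1})\le\lambda-\lambda(1-\rho/\rho_1)W_i+O(W_i^2).$$
The term $i=m$ is at most $\eta L$. By (7), there is a constant $c>0$, independent of $m$ and $\kappa$, such that
$$\lambda-\phi_m(\kappa)\ge c\rho_1^{-m}+(1-\eta)(m-1)\kappa.$$
If $m\le(1-\eta)\log(1/\kappa)/\log\rho_1$, the first term is at least $c\kappa^{1-\eta}$, which is of larger order than $\kappa\log(1/\kappa)$. Otherwise the second term is at least $(1-\eta)^2\kappa\log(1/\kappa)/\log\rho_1-\kappa$. Let $\kappa\downarrow0$, then $\eta\downarrow0$, and then $\rho_1\downarrow\rho$. □

### A.6 Proof of Corollary 3.6

*Proof.* Theorem 3.5 gives $\Gamma(\kappa)\to0$ as $\kappa\downarrow0$. Together with Section A.2, this shows that $\Gamma(0)=0$ and that $\Gamma$ is continuous on $[0,\infty)$. Also, $q_\pm=\log Q+O(\log T)$ and $q_+\to\infty$. Part (a) now follows from Theorem 3.4(i) and (iii) when $\kappa=0$, and from (ii) and (iii) when $\kappa>0$.

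For (b), first suppose $\log Q/\log T\to\infty$. Then $q_\pm\sim\log Q$, and the explicit forms in Theorem 3.5 give $\Gamma(q_\pm/T)\sim\Gamma(\log Q/T)$. If only $Q\ge T^5$, then $q_\pm=\Theta(\log Q)$, and the same forms give $\Gamma(q_\pm/T)=\Theta(\Gamma(\log Q/T))$. In both cases $T\Gamma(\log Q/T)\to\infty$, which absorbs the term $\log(3/\varepsilon)$. Theorem 3.4(ii) and (iii) complete the proof. □
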